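# Optimal Thresholds for the Maximal Margin Hyperplane under Unequal Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Karakoulas and Shawe-Taylor [9] bounded the expected loss of a shifted maximal margin hyperplane when a false negative costs $\beta$ times as much as a false positive. This paper replaces their bound by one whose leading term is exact. It has no logarithm of the sample size, and the errors on each class are charged only to the radius of that class. The best margin ratio that can be fixed in advance grows as the square root of $\beta$. A threshold chosen by validation does better, and for classes of equal radius it attains the best leading constant of any learning algorithm. One preprocessing step extends this optimality to unequal radii.

**Keywords:** Computational Learning Theory, large margin, unequal loss, imbalanced datasets, minimax constants

## 1 Introduction

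Karakoulas and Shawe-Taylor [9] studied the hyperplanes $h_\eta$ obtained by shifting the maximal margin hyperplane until it has margin $\gamma_0+\eta$ on the positive examples and $\gamma_0-\eta$ on the negative ones. For $m$ examples in a ball of radius $R$, their Theorem 3.2 gives a loss of order
$$\max\left(\frac{\beta R^2}{(\gamma_0+\eta)^2},\frac{R^2}{(\gamma_0-\eta)^2}\right)\frac{\log^2m}{n_0}.$$
Here $n_0\le m$ counts the examples lying well beyond the margin, and must be large. The bound suggests the margin ratio $\beta^{1/3}$.

Later work has taken two directions. For equal losses, leave-one-out arguments bound the error in expectation [11], and Larsen and Schalburg [10] found the tight order for bounds holding uniformly over large margin hyperplanes, which retains one logarithm. Hanneke and Kontorovich [8] removed that logarithm for the maximal margin hyperplane through the origin. These results treat the two classes alike. Cao et al. [3] and Cortes et al. [5] allow a margin for each class, and [5] also a radius, but their rates are of order $m^{-1/2}$.

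The current paper determines the worst case loss in terms of $\gamma_0$ and the radii $R_+,R_-$ of the two classes in the sample. In units of $1/(4\gamma_0^2m)$, its leading term is

- $(\sqrt\beta R_++R_-)^2$ for the best fixed margin ratio;
- $\beta R_+^2+R_-^2$ for the best data-dependent threshold;
- $(1+\beta)\min(R_+,R_-)^2$ for the best learning algorithm of any kind.

In each case we prove a distribution-free bound holding with high probability, and a lower bound with the same constant.

## 2 Background to the Analysis

Examples $(x,y)$ are drawn independently from a distribution $P$, with $x$ in a separable Hilbert space and $y\in\{-1,1\}$. We do not assume that $P$ is bounded or linearly separable. For use in Section 5, $P$ may also put mass on a *null* example, which is ignored in training and incurs no loss.

**Definition 2.1** *A sample is separable if both classes occur and their convex hulls are disjoint. In that case let $x^+,x^-$ be closest points of the two hulls, and put*
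$$w=x^+-x^-,\qquad\gamma_0=\|w\|/2,\qquad\rho=\langle w,x^+\rangle,\qquad\xi(x)=\rho-\langle w,x\rangle.$$
*We write $R_+$ ($R_-$) for the radius of the smallest ball, with any centre, containing the positive (negative) examples.*

The maximal margin hyperplane [4] is the perpendicular bisector of $x^+$ and $x^-$ [2]. The signed distance from it is $h_0(x)=\gamma_0-\xi(x)/(2\gamma_0)$, and we set $h_\eta=h_0+\eta$. Since $x^+,x^-$ are closest points,
$$\xi(x)\le0\ \text{ on the positive hull},\qquad\langle w,x-x^-\rangle\le0\ \text{ on the negative hull}.\tag{1}$$

We quote the closest earlier result for comparison.

**Theorem 2.2** *[8] With probability at least $1-\delta$, if the maximal margin hyperplane through the origin has margin $\gamma>0$ on the sample, then its error is at most $648(r^2/\gamma^2+\ln(1/\delta))/m$, where $r=\max_i\|x_i\|$.*

We take two ideas from its proof. One is to bound the variance of a random solution by its dual weights, as in (6) below. The other is the following reduction to counting, which we state with weights.

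**Lemma 2.3** *Let each $m$ sample $S$ determine a measurable loss $\ell_S$ with values in $[0,1]$. Let $j\ge1$, and suppose that every sequence of $m+j$ examples satisfies*
$$\sum_{|B|=j}\ \prod_{i\in B}\ell_{S_B}(x_i,y_i)\le W,\tag{2}$$
*where $S_B$ is the sequence with the indices in $B$ deleted. Then for every $z>0$,*
$$\Pr\{m\,\mathbb E_P\ell_S\ge j/z\}\le(j+1)^2e^{-j}z^jW.$$

**Proof**: For a random sequence, each term of (2) has expectation $\mathbb E(\mathbb E_P\ell_S)^j$. This moment is therefore at most $W/\binom{m+j}{j}\le Wj!/m^j$. Now use Markov's inequality and $j!\le(j+1)^2(j/e)^j$. ∎

To handle the empirical radii we use the iteration of Bădoiu and Clarkson [1]. From now on $0<\epsilon<1$ and $N=\lceil\epsilon^{-2}\rceil$.

**Definition 2.4** *Given a finite sequence of points, select the first. Then repeatedly select a point farthest from the mean of those selected so far, allowing repeats and breaking ties by index, until $N$ selections have been made. The greedy ball is the smallest ball that is centred at their mean and contains the sequence.*

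**Lemma 2.5** *The radius of the greedy ball is at most $1+\epsilon$ times that of the smallest enclosing ball. Deleting $j$ points from a fixed sequence, in all possible ways, produces at most $(j+1)^{N+1}$ greedy balls.*

**Proof**: Let the smallest ball have centre $0$ and radius $R$. Its centre lies in the convex hull of the points on its boundary, so for any $c$ one of these has nonpositive inner product with $c$. The point $x$ farthest from $c$ thus satisfies $\|x-c\|^2\ge R^2+\|c\|^2$, whence $\langle x,c\rangle\le0$. By induction the sum of the selected points has squared norm at most $NR^2$, so their mean has norm at most $\epsilon R$.

The ball is determined by the $N$ selections and one last farthest point. Each of these is the first undeleted point in an ordering fixed by the earlier ones, which leaves at most $j+1$ possibilities. ∎

## 3 A Weighted Counting Bound

The entropy induction of [8] loses a constant factor, and constant factors decide where the threshold belongs. We use instead a sum with Gaussian weights of shrinking width, a device suggested by stochastic localization [7]. Throughout this section
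$$\epsilon\le1/250,\qquad z=\epsilon^6/2,\qquad M=3\sqrt{\ln(1/\epsilon)}.$$

**Lemma 3.1** *There is a convex, nondecreasing, continuously differentiable $f$ on $[0,\infty)$ with $f(0)=f'(0)=0$, $f(M)\le5\ln(1/\epsilon)$ and*
$$f'(u)\ge2(1-\epsilon)\,u\,e^{f(u)-u^2}\quad\text{for all }u\ge0.\tag{3}$$

**Proof**: The function $g(u)=-\ln(\epsilon+(1-\epsilon)e^{-u^2})$ satisfies (3) with equality, and $0\le g'(u)\le2u$. Moreover
$$(\ln g')'(u)=1/u+g'(u)-2u=1/u-2\epsilon ue^{g(u)}.$$
This decreases strictly from $+\infty$. It is nonpositive at $u=M/3\ge1$, where $\epsilon e^g\ge1/2$. Let $U\le M/3$ be its zero.

Take $f=g$ on $[0,U]$ and continue $f$ along its tangent. Then $f$ is convex. For $u\ge U$ the right side of (3) has logarithmic derivative $1/u+g'(U)-2u\le0$, so (3) continues to hold. Finally $f'(u)\le2\min(u,M/3)$ gives $f(M)\le5M^2/9$. ∎

**Theorem 3.2** *Let $k>0$, let $x_1,\dots,x_n$ be vectors, and let $\mathcal B$ be a nonempty family of subsets of $\{1,\dots,n\}$. Attach to each $B\in\mathcal B$ a vector $w_B$, a number $\rho_B$ and a probability vector $\alpha(B)\in\mathbb R^n$, and put $\xi_i(B)=\rho_B-\langle w_B,x_i\rangle$. Suppose that for all $B,B'\in\mathcal B$,*

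1. *$\xi_i(B)\ge\epsilon$ for $i\in B$, and $\xi_i(B)\le0$ for $i\notin B$;*
2. *$\alpha_i(B)=0$ whenever $i\in B$ or $\|x_i\|>1$;*
3. *$\|w_B-w_{B'}\|^2\le k\sum_i\big(\alpha_i(B)\xi_i(B')+\alpha_i(B')\xi_i(B)\big)$;*
4. *$|\rho_B-\rho_{B'}|\le\epsilon^2$.*

*Then*
$$\sum_{B\in\mathcal B}\ \prod_{i\in B}\big(z\min(\xi_i(B),1)\big)\le e^{(1+9\epsilon)zk}.$$

**Proof**: Put $A=(1+9\epsilon)zk$ and $\sigma=(1-2\epsilon)^{-2}$. Since $(1+9\epsilon)(1-8\epsilon)\ge1$,
$$\sigma k/A\le(1-\epsilon)^4/z.\tag{4}$$

*The potential.* For $s>0$ let $b_s=\max(M/\sqrt s,\epsilon)$. Define $\kappa$ by $\kappa(0)=0$ and $\kappa'(s)=z^{-1}b_se^{-sb_s^2}$. Splitting the integral at $s=M^2/\epsilon^2$ gives
$$\kappa(\infty)=\frac{(2M^2+1)e^{-M^2}}{\epsilon z}=2\big(18\ln(1/\epsilon)+1\big)\epsilon^2\le\epsilon.$$
Let $T_\lambda(u)=f(\lambda)+f'(\lambda)(u-\lambda)$ be the tangent to $f$ at $\lambda\in[0,M]$. For $t>0$ set
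$$\omega(s,\lambda,t)=z\min(t,1)\exp\big(\kappa(s)+T_\lambda(\min(\sqrt s\,t,M))\big).$$
Then $\omega\le ze^{\epsilon+f(M)}\le\epsilon$.

A *configuration* $c$ consists of disjoint index sets $I$ and $D$, a vector $v$, and numbers $\lambda_1,\dots,\lambda_n\in[0,M]$. Define
$$Z_c(s)=\sum_{B\in\mathcal B:\ B\setminus I=D}\exp\Big(-\sigma s\|w_B-v\|^2-A\sum_{i\in I}\alpha_i(B)\Big)\prod_{i\in B\cap I}\omega(s,\lambda_i,\xi_i(B)),$$
and $Z(s)=\max_cZ_c(s)$. Projecting $v$ onto the convex hull of the $w_B$ does not decrease $Z_c$. The maximum can thus be taken over a fixed compact set, so it is attained and $Z$ is continuous on $[0,\infty)$.

Taking $I=\{1,\dots,n\}$ and all $\lambda_i=0$ shows that the sum in the theorem is at most $e^AZ(0)$. Conditions 1 and 4 make the vectors $w_B$ distinct, so for any $v$ all but at most one of them are farther from $v$ than some fixed positive distance. Each term of $Z_c(s)$ is at most $\exp(-\sigma s\|w_B-v\|^2)$, and hence $\limsup_{s\to\infty}Z(s)\le1$.

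It remains to prove that $Z$ is nondecreasing. Fix $s>0$ and a maximizing $c$. We shall show that the right derivative of $Z_c$ at $s$ is nonnegative. This suffices, since $Z$ is then a continuous function with nonnegative right Dini derivatives on $(0,\infty)$.

Draw $B$ with probability proportional to its term in $Z_c(s)$. For $i\in I$ write
$$p_i=\Pr\{i\in B\},\qquad d_i=\mathbb E[\xi_i\mathbf 1_{i\in B}],\qquad d_i'=\mathbb E[\xi_i\mathbf 1_{i\in B,\ \sqrt s\xi_i<M}].$$
On the event $i\in B$ put $\omega_i=\omega(s,\lambda_i,\xi_i)$. With $V=\mathbb E\|w_B-v\|^2$, the right derivative of $\ln Z_c$ is
$$-\sigma V+\sum_{i\in I}\Big(p_i\kappa'(s)+\frac{f'(\lambda_i)\,d_i'}{2\sqrt s}\Big).\tag{5}$$

*Consequences of maximality.* We vary $c$ in four ways.

(a) The gradient in $v$ vanishes, so $v=\mathbb Ew_B$. Averaging condition 3 over independent $B,B'$ gives
$$V\le k\sum_i\mathbb E\alpha_i\,\mathbb E\xi_i\le k\sum_{i\in I,\ \|x_i\|\le1}d_i\,\mathbb E\alpha_i.\tag{6}$$
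The second step uses condition 2, and the fact that an index outside $I$ either always has $\alpha_i=0$ or always has $\xi_i\le0$.

(b) Removing $i$ from $I$ multiplies $Z_c$ by $\mathbb E[\mathbf 1_{i\notin B}e^{A\alpha_i}]\ge1-p_i+A\,\mathbb E\alpha_i$. Hence $A\,\mathbb E\alpha_i\le p_i$. By (4), (5) and (6), it is now enough to prove
$$\frac{(1-\epsilon)^4}{z}\,p_id_i\le p_i\kappa'(s)+\frac{f'(\lambda_i)\,d_i'}{2\sqrt s}\tag{7}$$
for each $i\in I$ with $\|x_i\|\le1$ and $p_i>0$. Fix such an $i$.

(c) Let $u=\mathbb E[\min(\sqrt s\xi_i,M)\mid i\in B]\in(0,M]$. By Jensen's inequality, replacing $\lambda_i$ by $u$ multiplies $Z_c$ by at least $\exp(p_i(f(u)-T_{\lambda_i}(u)))$. So the line $T_{\lambda_i}$ touches $f$ at $u$, and $f'(\lambda_i)=f'(u)$.

(d) Move $i$ from $I$ to $D$ and replace $v$ by $v-\mu x_i$, where $\mu\ge0$. Since $\alpha_i=0$ when $i\in B$, maximality gives
$$\mathbb E\big[\mathbf 1_{i\in B}\,\omega_i^{-1}\exp\big(2\sigma s\mu\langle v-w_B,x_i\rangle-\sigma s\mu^2\big)\big]\le1.\tag{8}$$
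The choice $\mu=0$ shows that $p_i\le\epsilon$.

Now let $G=\{\xi_i\ge b\}$, with $b\ge\epsilon$, be an event of positive probability, and let $t=\mathbb E[\xi_i\mid G]$. Then $t\ge\epsilon$ and $d_i\le p_it\le\epsilon t$. By (a) and condition 4, $\langle v-w_B,x_i\rangle\ge\xi_i-d_i-\epsilon^2$, and given $G$ the right side has mean at least $(1-2\epsilon)t$. Restrict (8) to $G$, take $\mu=(1-2\epsilon)t$ and apply Jensen's inequality. We obtain
$$\Pr(G)\le\exp\big(\mathbb E[\ln\omega_i\mid G]-st^2\big).\tag{9}$$

*Proof of (7).* Suppose first that $d_i'\ge(1-\epsilon)d_i$. Take $b=\epsilon$, so that $G=\{i\in B\}$ and $t=d_i/p_i$. Then $(1-\epsilon)\sqrt s\,t\le u\le\sqrt s\,t$. Concavity of the logarithm gives $\mathbb E[\ln\omega_i\mid G]\le\ln(zt)+\epsilon+f(u)$. By (9), (3) and (c),
$$p_i\le\frac{ze^\epsilon\,u\,e^{f(u)-u^2}}{(1-\epsilon)\sqrt s}\le\frac{zf'(\lambda_i)}{2(1-\epsilon)^3\sqrt s}.$$
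Multiplying by $d_i\le d_i'/(1-\epsilon)$ proves (7).

Suppose instead that $d_i-d_i'>\epsilon d_i$. Take $b=b_s$, so that $t\ge b_s$. By (9) and $\omega_i\le\epsilon$,
$$\epsilon d_i<d_i-d_i'=t\Pr(G)\le\epsilon te^{-st^2}\le\epsilon b_se^{-sb_s^2},$$
because $te^{-st^2}$ decreases once $st^2\ge1/2$. Thus $d_i\le z\kappa'(s)$, and (7) holds again. ∎

## 4 Unequal Loss Functions

**Definition 4.1** *For $\beta\ge1$, the expected loss of $h$ is*
$$L^\beta(h)=\beta P\{y=1,\ h(x)\le0\}+P\{y=-1,\ h(x)\ge0\}.$$

We first treat one class. For $\tau>0$ let $\phi_\tau(t)=\min(t/\tau,1)$ if $t\ge\epsilon\tau$, and $\phi_\tau(t)=0$ otherwise. Let $\phi_0(t)=\mathbf 1_{t>0}$. Note that $\phi_\tau(t)$ is nonincreasing in $\tau$. The constants $C$, and those hidden in $O(\cdot)$, are universal.

**Proposition 4.2** *Let $\epsilon\le1/250$. With probability at least $1-\delta$, if the sample is separable then for all $\tau>0$,*
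$$m\,\mathbb E_P\big[\mathbf 1_{y=1}\,\phi_\tau(\xi(x))\big]\le(1+15\epsilon)\frac{R_+^2}{\tau}+C\epsilon^{-9}\ln\frac2\delta.$$

**Proof**: Fix integers $k,j\ge1$ and let $z=\epsilon^6/2$. Put $\ell_S(x,y)=\mathbf 1_{y=1}\phi_{R_+^2/k}(\xi(x))$ if $S$ is separable, and $\ell_S=0$ otherwise. We bound the sum (2) for a fixed sequence.

Consider only the sets $B$ with a nonzero term. They consist of positive examples, so all the samples $S_B$ have the same negative hull. Let a subscript $B$ refer to $S_B$. For positive $x_i$ put $\xi_i(B)=\xi_B(x_i)$, and write $x_B^+=\sum_i\alpha_i(B)x_i$ as a convex combination of undeleted positive examples. By (1), $\langle w_B-w_{B'},x_B^--x_{B'}^-\rangle\ge0$. Therefore
$$\|w_B-w_{B'}\|^2\le\langle w_B-w_{B'},x_B^+-x_{B'}^+\rangle=\sum_i\big(\alpha_i(B)\xi_i(B')+\alpha_i(B')\xi_i(B)\big).\tag{10}$$
This step removes the negative class from the problem.

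Group the sets $B$ by the greedy ball of their undeleted positive examples. Fix a group, let $r$ be the radius of its ball, and move the origin to the centre. This changes neither $w_B$ nor $\xi_i(B)$. If $r=0$, the positive hull is the same throughout the group. The group then consists of the single set $\{i:\xi_i>0\}$ and contributes at most $1$.

Suppose that $r>0$, and put $k'=(1+\epsilon)^2k$ and $\tau=r^2/k'$. Lemma 2.5 gives $\tau\le R_{+,B}^2/k$. Hence for $i\in B$ we have $0<\ell_{S_B}(x_i,1)\le\phi_\tau(\xi_i(B))$, and in particular $\xi_i(B)\ge\epsilon\tau$.

Next we control $\rho_B$. Fix $B_0$ in the group. By (10), $\|w_B-w_{B_0}\|\le\|x_B^+-x_{B_0}^+\|\le2r$. So $\rho_B=\min_{i\notin B}\langle w_B,x_i\rangle$ is within $2r^2$ of $\min_{i\notin B}\langle w_{B_0},x_i\rangle$, both minima being over positive examples. The latter minimum takes at most $j+1$ values. We can thus split the group into at most
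$$(j+1)\lceil4k'/\epsilon^2\rceil\le5k(j+1)/\epsilon^2$$
parts, in each of which $\rho_B$ varies by at most $\epsilon^2\tau$.

In each part, the rescaled quantities $x_i/r$, $rw_B/\tau$ and $\rho_B/\tau$ satisfy the conditions of Theorem 3.2 with parameter $k'$. The part therefore contributes at most $z^{-j}e^{(1+12\epsilon)zk}$ to (2). Lemmas 2.3 and 2.5 now give
$$\Pr\{m\,\mathbb E_P\ell_S\ge j/z\}\le5k\epsilon^{-2}(j+1)^{N+4}e^{(1+12\epsilon)zk-j}.\tag{11}$$
The inequality $a\ln x\le bx+a\ln(a/b)$ yields
$$(N+4)\ln(j+1)\le\epsilon j+O(\epsilon^{-3}),\qquad\ln(10k^3/\epsilon^2)\le\epsilon zk+O(\epsilon^{-1}).$$
So (11) is at most $\delta/(2k^2)$ once $(1-\epsilon)j\ge(1+13\epsilon)zk+\ln(1/\delta)+O(\epsilon^{-3})$. The least such $j$ has
$$j/z\le(1+15\epsilon)k+O(\epsilon^{-9}\ln(2/\delta)).$$
Take a union bound over $k$. For an arbitrary $\tau>0$ use $k=\lfloor R_+^2/\tau\rfloor+1$, for which $\phi_\tau\le\phi_{R_+^2/k}$. ∎

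We can now state the main theorem. Write
$$\Delta=\frac{C\beta}{\epsilon^9m}\ln\frac2\delta.$$

**Theorem 4.3** *For any $P$, $m$ and $\epsilon,\delta\in(0,1)$, the following statements hold with probability at least $1-\delta$ whenever the sample is separable.*

1. *Every $\eta$ with $|\eta|<\gamma_0$ satisfies*
$$L^\beta(h_\eta)\le\frac{1+\epsilon}{2\gamma_0m}\left(\frac{\beta R_+^2}{\gamma_0+\eta}+\frac{R_-^2}{\gamma_0-\eta}\right)+\Delta.\tag{12}$$
2. *Some $\eta$ with $|\eta|<\gamma_0$ satisfies*
$$L^\beta(h_\eta)\le(1+\epsilon)\frac{\beta R_+^2+R_-^2}{4\gamma_0^2m}+\Delta.\tag{13}$$

**Proof**: By rescaling $\epsilon$, it is enough to obtain factors $1+O(\epsilon)$ for $\epsilon\le1/250$. Apply Proposition 4.2 with $\delta/2$, and apply it again with the classes exchanged.

Write $\gamma_0+\eta=2a\gamma_0$. A positive example is misclassified by $h_\eta$ exactly when $\xi(x)\ge4a\gamma_0^2$. Since $\mathbf 1_{t\ge\tau}\le\phi_\tau(t)$, the choice $\tau=4a\gamma_0^2$ bounds the probability of a false negative. The same argument with $1-a$ bounds that of a false positive, and (12) follows.

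For the second part take $\tau=4\gamma_0^2$ and observe that
$$\int_\epsilon^{1-\epsilon}\mathbf 1_{t\ge a\tau}\,da\le\phi_\tau(t).$$
Hence the mean of $L^\beta(h_\eta)$, for $a$ uniform on $[\epsilon,1-\epsilon]$, is at most
$$\frac{1+15\epsilon}{1-2\epsilon}\cdot\frac{\beta R_+^2+R_-^2}{4\gamma_0^2m}+O(\Delta).$$
Some value of $a$ does at least as well as the mean. ∎

When both radii are positive, (12) is minimized by
$$\eta=\gamma_0\,\frac{\sqrt\beta R_+-R_-}{\sqrt\beta R_++R_-},\tag{14}$$
where its leading term is $(\sqrt\beta R_++R_-)^2/(4\gamma_0^2m)$.

The gain over earlier bounds is not limited to constants. A bound such as Theorem 2.2 does not distinguish the two kinds of error, so it gives a loss of order $\beta\max(R_+,R_-)^2/(\gamma_0^2m)$ at best. Suppose that the costly class is compact, with $\gamma_0\le R_+\le R_-/\sqrt\beta$. For fixed $\epsilon$ and $\delta$, (12) is then smaller by a factor of order $\beta$, even at $\eta=0$.

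## 5 The ValShift and BallShift Algorithms

The threshold in (13) depends on $P$. We show that the familiar practice of tuning the threshold on held-out data finds one that is as good. A second algorithm first discards everything outside a ball around the more compact class. Both are given in Figure 1.

> **Algorithm ValShift**$(S,\beta,\epsilon)$
>
> 1. Hold out the last $\lceil\epsilon m\rceil$ examples.
> 2. If a class is absent from the rest, output the constant classifier with the opposite label. Otherwise compute $h_0$ from the rest.
> 3. Output $h_\eta$, where $\eta\in\mathbb R$ minimizes the loss on the held-out examples.
>
> **Algorithm BallShift**$(S,\beta,\epsilon)$
>
> 1. Take the first $\lceil\epsilon m\rceil$ examples. If a class is absent from them, output the constant classifier with the opposite label.
> 2. Compute the greedy ball of each class among these examples. Keep the smaller ball, and let $y_0$ be its class.
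> 3. Run ValShift on the remaining examples, treating those outside the ball as null.
> 4. Use its output inside the ball, and predict $-y_0$ outside.

Figure 1: Two algorithms for unequal loss.

**Theorem 5.1** *With probability at least $1-\delta$, if the sample is separable, then the outputs $h_V$ of ValShift and $h_B$ of BallShift satisfy*
$$L^\beta(h_V)\le(1+O(\epsilon))\frac{\beta R_+^2+R_-^2}{4\gamma_0^2m}+O(\Delta),$$
$$L^\beta(h_B)\le(1+O(\epsilon))\frac{(1+\beta)\min(R_+,R_-)^2}{4\gamma_0^2m}+O(\Delta),$$
*where $\gamma_0$ and $R_\pm$ refer to the whole sample and $\epsilon\le1/250$.*

**Proof**: We may assume that $m\ge1/\epsilon$, since otherwise $\Delta\ge\beta$. Then $n=\lceil\epsilon m\rceil\le2\epsilon m$. It suffices to obtain failure probability $O(\delta)$.

A class of probability greater than $\ln(1/\delta)/n$ is absent from $n$ or more examples with probability at most $\delta$. So any constant output has loss $O(\Delta)$, and we may disregard these cases.

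Passing to a subsample cannot decrease the margin or increase the radii. Hence Theorem 4.3, applied to the training part of ValShift, supplies a shift $\eta^*$ satisfying the first bound. Condition on that part.

The false negative events are nested in $\eta$. By the quantile transformation, the chance that one of them has probability above $p$ and contains at most $t$ held-out examples is at most $\Pr\{\mathrm{Bin}(n,p)\le t\}$. For $np=(1+\epsilon)t+u$, Chernoff's inequality bounds this by $e^{-\epsilon^2(t+u)/8}$. With $u=8\epsilon^{-2}\ln(9/(\epsilon^2\delta))$, these bounds sum over the integers $t\ge0$ to at most $\delta$. The same applies to false positives. Writing $\hat L$ for the mean held-out loss, we obtain
$$L^\beta(h_\eta)\le(1+\epsilon)\hat L(h_\eta)+O(\Delta)\quad\text{for all }\eta.$$
For the single shift $\eta^*$, Chernoff's inequality gives $\hat L(h_{\eta^*})\le(1+\epsilon)L^\beta(h_{\eta^*})+O(\Delta)$. Since $\hat L(h_V)\le\hat L(h_{\eta^*})$, the first bound follows.

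For BallShift, fix a class. Apply Lemma 2.3, with sample size $n$ and $z=1$, to the indicator that an example has this class and lies outside its greedy ball. Take the loss to be zero if the class is absent. A set $B$ with a nonzero term is determined by its ball, being exactly the examples of the class outside it. So $W\le(j+1)^{N+1}$, and some $j=O(\epsilon^{-3}+\ln(1/\delta))$ makes the failure probability at most $\delta$. The loss outside the chosen ball is thus at most $\beta j/n=O(\Delta)$.

Inside the ball both classes have radius at most $(1+\epsilon)\min(R_+,R_-)$, and the margin is at least $\gamma_0$. The remaining examples are independent of the ball. Applying the first bound to them completes the proof. ∎

## 6 Lower Bounds

We now show that none of the leading constants can be lowered. As in [6], the constructions use many rare points. We take the Hilbert space to be infinite dimensional.

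**Theorem 6.1** *Fix $\beta\ge1$, $r_+,r_->0$ and $a,\epsilon\in(0,1)$. There is a constant $c$ such that, for all $K\ge c$ and $m\ge cK$, each statement below holds with probability at least $1-\epsilon$ under a suitable distribution. On the same event the sample is separable, and $4\gamma_0^2K$, $R_+/r_+$ and $R_-/r_-$ lie in $[1-\epsilon,1+\epsilon]$.*

1. *The hyperplane $h_\eta$ with $\gamma_0+\eta=2a\gamma_0$ has loss at least*
$$\frac{1-\epsilon}{2\gamma_0m}\left(\frac{\beta R_+^2}{\gamma_0+\eta}+\frac{R_-^2}{\gamma_0-\eta}\right).$$
2. *Every hyperplane whose normal lies in the span of the training inputs, and in particular every $h_\eta$, has loss at least $(1-\epsilon)(\beta R_+^2+R_-^2)/(4\gamma_0^2m)$.*
3. *For any learning algorithm given in advance, its output has loss at least $(1-\epsilon)(1+\beta)\min(R_+,R_-)^2/(4\gamma_0^2m)$.*

**Proof**: Limits are in probability as $K\to\infty$, uniformly in $m$. The numbers $k_\pm$ below are proportional to $K$, and we assume $m\ge2(k_++k_-)$.

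*Part 1.* Put $k_+=Kr_+^2/a$ and $k_-=Kr_-^2/(1-a)$. Fix a small $\nu>0$ and let $N_\pm=\lceil k_\pm/\nu\rceil$. The class $\pm$ consists of the simplex vertices $r_\pm(e_i-\bar e)$, where the $e_i$ are $N_\pm$ orthonormal vectors with mean $\bar e$. The two classes lie in orthogonal subspaces. Give every vertex probability $\nu/m$, and add the remaining mass to one negative vertex.

Let $n_\pm$ count the distinct vertices drawn. The events that different vertices are drawn are negatively correlated, so Chebyshev's inequality gives $n_\pm/N_\pm\to\theta=1-e^{-\nu}$. By orthogonality and symmetry, $x^\pm$ is the centroid of the distinct vertices drawn from its class. Hence
$$R_\pm^2=r_\pm^2\Big(1-\frac1{n_\pm}\Big),\qquad\|x^\pm\|^2=r_\pm^2\Big(\frac1{n_\pm}-\frac1{N_\pm}\Big),\qquad4\gamma_0^2K\to\frac{(1-\theta)\nu}{\theta}.$$
An undrawn positive vertex $x$ has $\langle w,x\rangle=-r_+^2/N_+$. Thus $\xi(x)=r_+^2/n_+$, and
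$$\frac{\xi(x)}{4\gamma_0^2}\to\frac a{1-\theta}>a.$$
With probability tending to one, all undrawn positive vertices are therefore misclassified. The same holds for the negative ones, with $1-a$ in place of $a$. The loss is
$$(1-\theta+o(1))\frac{\beta k_++k_-}{m}=(1-\theta+o(1))\frac Km\Big(\frac{\beta r_+^2}{a}+\frac{r_-^2}{1-a}\Big).$$
As $\nu\to0$ we have $\theta\to0$ and $\nu/\theta\to1$, so a sufficiently small $\nu$ proves the claim.

*Parts 2 and 3.* Let $s_\pm=r_\pm$ in part 2, and $s_+=s_-=\min(r_+,r_-)$ in part 3. Put
$$k_-=K(\beta s_+^2+s_-^2),\qquad k_+=k_-/\beta,\qquad t_\pm=\sqrt{r_\pm^2-s_\pm^2}.$$
Take orthonormal vectors $e_+,e_-,e_1,\dots,e_{m^3}$. Choose labels $y_i$ independently, each positive with probability $k_+/(k_++k_-)$. Each rare example $(s_{y_i}e_i,y_i)$ has probability $(k_++k_-)/m^4$. The two examples $((r_\pm+t_\pm)e_\pm,\pm1)$ share the remaining mass equally. Every such distribution is linearly separable.

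Consider the labels and the sample jointly. With probability tending to one, both heavy examples are drawn, no rare example is drawn twice, and the numbers of rare examples drawn from the two classes are $(1+o(1))k_\pm$. The least squared norm in the convex hull of orthogonal vectors $x_i$ is $(\sum_i\|x_i\|^{-2})^{-1}$. Hence
$$4\gamma_0^2=(1+o(1))\Big(\frac{s_+^2}{k_+}+\frac{s_-^2}{k_-}\Big)=\frac{1+o(1)}K.$$
The examples of class $\pm$ are all at distance $r_\pm$ from $t_\pm e_\pm$, and this point is within $o(1)$ of their convex hull. Therefore $R_\pm\to r_\pm$.

Given the sample, the labels of the undrawn rare examples, of which there are at least $m^3-m$, keep their independent distributions. A prediction that does not depend on $y_i$ has expected cost at least
$$\frac{\min(\beta k_+,k_-)}{k_++k_-}=\frac{k_-}{k_++k_-}.$$
By Hoeffding's inequality, any list of predictions determined by the sample has loss at least $(1-o(1))k_-/m$.

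In part 3 the inputs do not depend on the labels. The predictions of the algorithm thus form such a list, once we condition on its internal randomness. In part 2 every undrawn input is orthogonal to the normal, so all receive the same score, and only the two constant lists need be considered. Finally, some fixed labelling makes the required event at least as likely as it is on average. ∎

For fixed $\epsilon$ and $\delta$, the term $\Delta$ is negligible in these examples as $K\to\infty$. So Theorem 6.1 matches (12) at every fixed margin ratio, and it matches (13) and Theorem 5.1.

Table 1 compares the rules when $R_+=R_-=R$. A fixed ratio $t=(\gamma_0+\eta)/(\gamma_0-\eta)$ then has constant $(1+t)(1+\beta/t)$.

| Threshold | Exact constant | $\beta=16$ |
|---|---|---|
| No shift | $2(1+\beta)$ | 34 |
| Ratio $\beta$, formula (1) of [9] | $2(1+\beta)$ | 34 |
| Ratio $\beta^{1/3}$, formula (2) of [9] | $(1+\beta^{1/3})(1+\beta^{2/3})$ | 25.9 |
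| Ratio $\sqrt\beta$, formula (14) | $(1+\sqrt\beta)^2$ | 25 |
| ValShift, optimal among all algorithms | $1+\beta$ | 17 |

Table 1: Leading term of the worst case loss, in units of $R^2/(4\gamma_0^2m)$.

## 7 Discussion

We have determined, to leading order and with exact constants, how much can be gained by moving the threshold of the maximal margin hyperplane. The bound of [9] is freed of its logarithms and of its condition on $n_0$, and its dependence on each class margin improves from the inverse square to the inverse. For classes of equal radius the costs need play no part in choosing the direction, since adjusting the threshold is already minimax optimal.

The results concern hyperplanes in Hilbert space, and so cover kernel machines. They do not cover general fat-shattering classes or the margins used in boosting. The remainder $\Delta$ is independent of the margin, the radii and the dimension, but its constant is large and we have not optimized the power $\epsilon^{-9}$. Table 1 should therefore be read as a worst case comparison for large $R/\gamma_0$. The exact second order term remains open.
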